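\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\1}{\mathbf{1}}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lemma}[theor]{Lemma}
\newtheorem{propo}[theor]{Proposition}
\newtheorem{corol}[theor]{Corollary}

\begin{document}

\title{A short proof of quantization error bounds in change-point detection for Piecewise Deterministic Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cleynen and de Saporta approximate the value function of a finite-horizon change-point detection problem, for a Piecewise Deterministic Markov Process with one jump, by quantizing first the hidden state and then the filter. We give a short proof of error bounds for both steps. It compares the costs of a fixed strategy and uses no regularity estimate for the filter. We only require Lipschitz flows and an observation law that is Lipschitz in total variation. Our bounds on the optimal cost involve mean quantization errors, and our bounds at an arbitrary value of the filter involve conditional ones. The original theorems, which have mean errors throughout, follow under their own assumptions, because these turn out to make the observations uninformative. An example with informative observations shows that the conditioning cannot be removed from the first step.
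\end{abstract}

\section{Introduction}

A Piecewise Deterministic Markov Process (PDMP) moves along deterministic flows between random jumps \cite{Davis}. In \cite{CS}, Cleynen and de Saporta study a PDMP that changes mode once, at a hidden time, and whose position is measured with noise at regular dates. One must decide when the change has occurred and name the new mode. They approximate this optimal stopping problem by two successive quantizations. Their main results, Theorems 3.5 and 3.6 of \cite{CS}, bound the error made at each step. Our purpose is to prove these results by a shorter argument, which also gives error bounds under weaker assumptions.

Quantization of the filter goes back to \cite{PRS}, and the two-step scheme to \cite{dSDN}. In \cite{CS}, the authors estimate the Bayes operator, deduce estimates for the kernel of the filter, and carry Lipschitz constants through the dynamic programming equations. This takes ten lemmas and a positive lower bound on the likelihood, and the resulting constants are exponential in the number of observations. The same route is followed in \cite{CS2} for impulse control. In \cite{DKY}, Demirci, Kara and Y\"uksel compare filter kernels without a lower bound on the likelihood, under the total variation condition used below. They combine this comparison with regularity results for the filtered problem to bound discounted and average costs, in terms of the worst-case distance between transition kernels.

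We avoid estimating filters altogether. The cost of a fixed strategy depends only on the modes and on the observations. Moving the starting position leaves the law of the modes unchanged and moves that of the observations only slightly. Hence the expected cost is Lipschitz in the starting position, uniformly over strategies. One conditioning identity then gives both error bounds. For given Lipschitz constants of the model, the constants are polynomial in the number of observations.

The ingredients are classical. Writing the value function as an envelope of linear functions of the filter is due to Smallwood and Sondik \cite{SS}; see \cite{LOSS} for a version on Wasserstein space. Kara and Y\"uksel \cite{KY} compare two priors under a fixed policy to obtain continuity of the optimal cost. The conditioning identity comes from the analysis of quantization trees by Bally and Pag\`es \cite{BP}. Our contribution is to combine them so that nothing else is needed.

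One point about the statements requires care. The one-step inequalities of \cite{CS} bound the error at \emph{every} value of the filter by \emph{mean} quantization errors. We prove them as printed in Corollary~\ref{cor}. However, their assumptions force the link function to be constant, and with informative observations the first of these inequalities can fail. Our main theorems therefore have conditional errors in the one-step inequalities. They keep the mean errors in the bounds on the optimal cost.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:approx} describes the discretizations and states the results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:example} contains the counterexample and Section~\ref{sec:ccl} concludes. An appendix, which the proofs do not use, shows that the constants of \cite{CS} may be used in place of ours.

\section{Model and problem setting}\label{sec:model}

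We recall here the setting of \cite{CS}, with a general observation density. We write $\Pc(E)$ for the set of probability measures on $E$ and $\theta(u)=\int u\,d\theta$. All functions are Borel.

\subsection{PDMP and observations}

Let $\M=\{0,\dots,p\}$, let $\K\subset\R$ be compact and set $\X=\M\times\K$. In mode $m$, the position follows a flow $\Phi_m:\K\times\R_+\to\K$. The process starts from $(0,x_0)$ and jumps at most once, at a time $T$ with $\P(T>t)=\exp(-\int_0^t\lambda(s)ds)$. It then keeps its position and takes a new mode in $\{1,\dots,p\}$, drawn independently from a fixed distribution. Its states $X_n$ at the dates $n\delta$, $0\le n\le N$, form a Markov chain with kernels $P_n$ and initial law $\theta_0=\delta_{(0,x_0)}$.

Given the trajectory, the observations $Y_n$ are independent, with probability densities $y\mapsto g_y(X_n)$ on a set $\Y\subset\R$. Here $g_y(m,x)=g_y(x)$ does not depend on the mode. The case treated in \cite{CS} is the \emph{additive model} $g_y(x)=f(y-F(x))$, where $F$ is a link function and $f$ is a probability density on $\R$.

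\subsection{Optimal stopping problem}

For non-negative penalties $\alpha,\beta,\gamma_{ma}$, the running cost and the costs of the decisions are
\[
c(m,x)=C_0(m,x)=\beta\delta\1_{m>0},\qquad
C_a(m,x)=\alpha\1_{m=0}+\gamma_{ma}\1_{m\notin\{0,a\}}\quad(a>0).
\]
A \emph{strategy from time $n$} consists of a stopping time $\tau\in\{n,\dots,N\}$ of the filtration $\F_k=\sigma(Y_n,\dots,Y_k)$ and an $\F_\tau$-measurable decision $A\in\M$. The decision $A=0$ means that no alarm is raised, and is allowed only when $\tau=N$. The total cost is
\begin{equation}\label{eq:G}
G=\sum_{k=n}^{\tau-1}c(X_k)+C_A(X_\tau)\in[0,M_n],\qquad M_n=\bar B+(N-n)\beta\delta,
\end{equation}
where $\bar B=\max(\alpha,\max_{m,a}\gamma_{ma})+\beta\delta$. The problem is to minimize $\E[G]$ from time $0$.

\subsection{Dynamic programming equations}

For $\rho\in\Pc(\X)$, let $\rho^y=g_y\rho/\rho(g_y)$ be the posterior after observing $y$, with $\rho^y=\rho$ if $\rho(g_y)=0$. Set
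\[
Sh(\rho)=\int_\Y h(\rho^y)\,\rho(g_y)\,dy,\qquad R_nh(\theta)=Sh(\theta P_n).
\]
Thus $R_n$ is the kernel of the filter. The value functions are
\begin{equation}\label{eq:DP}
v_N(\theta)=\min_{a\in\M}\theta(C_a),\qquad
v_n(\theta)=\min\Big\{\min_{a>0}\theta(C_a)\,;\ \theta(c)+R_nv_{n+1}(\theta)\Big\}.
\end{equation}
In \cite{CS} they carry a prime and a second argument $y$, on which they do not depend. We drop both.

\section{Numerical approximation of the value functions}\label{sec:approx}

After listing the assumptions, we describe each discretization and state its error bounds. We then return to the original statements.

\subsection{Notation and assumptions}

The supremum norm is $\|\cdot\|$. For a function $u$ on $\X$, $[u]$ is its Lipschitz constant in $x$, maximized over the modes. On $\Pc(\X)$ we use the distance
\[
d(\theta,\theta')=\sup\{\theta(\varphi)-\theta'(\varphi):\ \|\varphi\|\le1,\ [\varphi]\le1\},
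\]
and $[v_n]$ is the least Lipschitz constant of $v_n$ for $d$. The assumptions of \cite{CS} are the following, for all $x,x'\in\K$, $y\in\Y$ and $m\in\M$, with finite constants.

\medskip
\noindent\textbf{(H1)} $|g_y(x)-g_y(x')|\le\ell(y)|x-x'|$, where $\int_\Y\ell(y)dy\le L_f$.

\smallskip
\noindent\textbf{(H2)} $0<\underline f\le g_y(x)\le\overline f$, and $\int_\Y\|g_y\|dy\le B_f$.

\smallskip
\noindent\textbf{(H3)} $|\Phi_m(x,t)-\Phi_m(x',t)|\le[\Phi]|x-x'|$ for $0\le t\le N\delta$, where $[\Phi]\ge1$.

\medskip
\noindent Our main theorems do not use (H2), and need only the following consequence of (H1).

\medskip
\noindent\textbf{(H1$'$)} $\int_\Y|g_y(x)-g_y(x')|dy\le L|x-x'|$.

\medskip
\noindent In the additive model, (H1$'$) holds whenever $F$ is Lipschitz and $f$ has bounded variation. This includes Gaussian noise, truncated or not. We set
\[
K_n=\tfrac12LM_n\big(1+(N-n)[\Phi]^2\big).
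\]

\subsection{First discretization}

Let $\bar X_n$ be a mode-preserving projection of $X_n$ on a finite grid $\Omega_n\subset\X$, with $\bar X_0=X_0$. Let $D_n=|X_n-\bar X_n|$ be the distance between their positions. Here and below, grids need not be optimal unless we say so, and grid points of probability zero are discarded. Set
\[
\bar P_nu(\omega)=\E[u(\bar X_{n+1})\mid\bar X_n=\omega],\qquad \bar R_nh(\bar\theta)=Sh(\bar\theta\bar P_n).
\]
The functions $\bar v_n$ are defined on $\Pc(\Omega_n)$ by \eqref{eq:DP}, with $\bar R_n$ in place of $R_n$. The conditional quantization error at $\omega\in\Omega_n$ is
\[
e_n(\omega)=\E\big[D_{n+1}+[\Phi]^2D_n\mid\bar X_n=\omega\big].
\]

\begin{theor}\label{th1}
Assume \textup{(H1$'$)} and \textup{(H3)}. Then $[v_n]\le\max(M_n/2,K_n)$. Let $\theta\in\Pc(\X)$ and $\bar\theta\in\Pc(\Omega_n)$. For $n=N$ one has $|v_N(\theta)-\bar v_N(\bar\theta)|\le\frac12\bar B\,d(\theta,\bar\theta)$, and for $n<N$
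\begin{equation}\label{eq:step1}
|v_n(\theta)-\bar v_n(\bar\theta)|\le[v_n]\,d(\theta,\bar\theta)+\bar R_n|v_{n+1}-\bar v_{n+1}|(\bar\theta)+K_{n+1}\,\bar\theta(e_n).
\end{equation}
The optimal costs satisfy
\begin{equation}\label{eq:sum1}
|v_0(\theta_0)-\bar v_0(\theta_0)|\le\sum_{n=0}^{N-1}K_{n+1}\,\E\big[D_{n+1}+[\Phi]^2D_n\big].
\end{equation}
\end{theor}

The term $\E[D_N]$ also appears when one iterates the recursion of \cite[Theorem 3.5]{CS}, although it is missing from the sum displayed after that theorem.

\subsection{Second discretization}

Let $Z_n=(\bar\Theta_n,\bar Y_n)$ be the following Markov chain, started from $Z_0=(\theta_0,y_0)$. Given the past, $\bar Y_{n+1}$ has density $y\mapsto\bar\Theta_n\bar P_n(g_y)$, and $\bar\Theta_{n+1}=(\bar\Theta_n\bar P_n)^{\bar Y_{n+1}}$. We regard functions of $\theta$ as functions of $(\theta,y)$. The kernel of the chain acts on them as $\bar R_n$.

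Let $\hat Z_n=(\hat\Theta_n,\hat Y_n)$ be a projection of $Z_n$ on a finite grid $\Gamma_n\subset\Pc(\Omega_n)\times\R$, with $\hat Z_0=Z_0$, and set
\[
\hat R_nh(z)=\E[h(\hat Z_{n+1})\mid\hat Z_n=z],\qquad \Delta_n=\|\hat\Theta_n-\bar\Theta_n\|_1.
\]
The functions $\hat v_n$ are defined on $\Gamma_n$ by \eqref{eq:DP}, with $\hat R_n$ in place of $R_n$. For a function $h$ on $\Pc(\Omega_n)$, $[h]$ is its least Lipschitz constant for the $\ell^1$ norm. Since $d(\theta,\theta')\le\|\theta-\theta'\|_1$, it is no larger than the constant for $d$.

\begin{theor}\label{th2}
Without any of the assumptions \textup{(H1--3)} or \textup{(H1$'$)}, one has $[\bar v_n]\le M_n/2$. Let $\bar\theta\in\Pc(\Omega_n)$ and $z=(\hat\theta,\hat y)\in\Gamma_n$. For $n=N$ one has $|\hat v_N(z)-\bar v_N(\bar\theta)|\le\frac12\bar B\|\hat\theta-\bar\theta\|_1$, and for $n<N$
\begin{align}
|\hat v_n(z)-\bar v_n(\bar\theta)|\le{}&[\bar v_n]\,\|\hat\theta-\bar\theta\|_1+\hat R_n|\hat v_{n+1}-\bar v_{n+1}|(z)\nonumber\\
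&+\E\big[[\bar v_{n+1}]\Delta_{n+1}+\tfrac12M_{n+1}\Delta_n\mid\hat Z_n=z\big].\label{eq:step2}
\end{align}
The optimal costs satisfy
\begin{equation}\label{eq:sum2}
|\hat v_0(Z_0)-\bar v_0(\theta_0)|\le\sum_{n=0}^{N-1}\E\big[[\bar v_{n+1}]\Delta_{n+1}+\tfrac12M_{n+1}\Delta_n\big],
\end{equation}
and this sum is at most $\sum_{n=1}^NM_n\E[\Delta_n]$.
\end{theor}

The rate of convergence follows as in \cite{CS}. Assume (H1$'$) and (H3), and take optimal quadratic grids of sizes $N_\Omega$ and $N_\Gamma$. Comparison with a regular net of $\K$ in each mode gives $\E[D_n]=O(N_\Omega^{-1})$. By Zador's theorem \cite[Theorem 6.2]{GL}, a random vector of $\R^q$ with a finite moment of some order greater than $2$ has optimal $k$-point $L^2$ quantization error $O(k^{-1/q})$. The vector $Z_n$ lies in an affine space of dimension at most $N_\Omega$. So, if the $\bar Y_n$ have such a moment,
\[
|v_0(\theta_0)-\hat v_0(Z_0)|=O\big(N_\Omega^{-1}+N_\Gamma^{-1/N_\Omega}\big),
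\]
where the constant of the second term depends on the first discretization.

\subsection{The original statements}

The terminal inequalities of \cite{CS} are those above with $\bar B$ instead of $\bar B/2$. To state the others, set $r=\overline f/\underline f$ and
\[
\kappa=(B_f+L_f)r+L_fr^2,\qquad \tilde\kappa=B_fr(1+r).
\]
These constants are written $\overline f\,\overline{f\!F}$ and $\overline f\,\widetilde{f\!F}$ in \cite{CS}.

\begin{corol}[Theorems 3.5 and 3.6 of \cite{CS}]\label{cor}
Consider the additive model under \textup{(H1--3)}, with optimal quadratic grids. For $n<N$, $\theta\in\Pc(\X)$, $\bar\theta\in\Pc(\Omega_n)$ and $z=(\hat\theta,\hat y)\in\Gamma_n$, one has
\begin{align}
|v_n(\theta)-\bar v_n(\bar\theta)|\le{}&[v_n]\,d(\theta,\bar\theta)+\sup_{\Pc(\Omega_{n+1})}|v_{n+1}-\bar v_{n+1}|\nonumber\\
&+\big(L_f\|v_{n+1}\|+\kappa[v_{n+1}]\big)\,\E\big[D_{n+1}+[\Phi]^2D_n\big],\label{eq:orig1}\\
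|\hat v_n(z)-\bar v_n(\bar\theta)|\le{}&[\bar v_n]\,\|\hat\theta-\bar\theta\|_1+\sup_{\Gamma_{n+1}}|\hat v_{n+1}-\bar v_{n+1}|\nonumber\\
&+[\bar v_{n+1}]\,\E[\Delta_{n+1}]+\big(\|\bar v_{n+1}\|+\tilde\kappa[\bar v_{n+1}]\big)\,\E[\Delta_n].\label{eq:orig2}
\end{align}
In fact $F$ is constant, $v_n=\bar v_n$ on $\Pc(\Omega_n)$ and $\hat v_n=\bar v_n$ on $\Gamma_n$, for all $n\le N$.
\end{corol}

In particular, the examples of \cite{CS}, whose link functions are not constant, do not satisfy (H2). This is why it matters that Theorems~\ref{th1} and~\ref{th2} do without it.

\section{Convergence of the approximations}\label{sec:proofs}

We prove two lemmas and then the results of Section~\ref{sec:approx}. We use repeatedly that $|\inf_ia_i-\inf_ib_i|\le\sup_i|a_i-b_i|$.

\subsection{Regularity of the cost of a strategy}

Start two copies of the PDMP at date $n\delta$, from $(m,x)$ and $(m,x')$. The law of the jump time and of the new mode does not depend on the position, so we may give both copies the same jump. They then have the same modes, and their positions $x_k,x'_k$ at date $k\delta$ are the images of $x,x'$ by the same composition of at most two flows. Under (H3), therefore,
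\begin{equation}\label{eq:couple}
|x_k-x'_k|\le[\Phi]^2|x-x'|\quad(n<k\le N),\qquad\text{and in particular}\qquad[P_nu]\le[\Phi]^2[u].
\end{equation}

Each strategy from time $n$ has an expected cost $w(m,x)=\E[G\mid X_n=(m,x)]\in[0,M_n]$, computed for the chain started from $(m,x)$ at time $n$. Let $\W_n$ be the set of these functions, and $\W_n^\circ$ the subset given by the strategies that ignore $Y_n$.

\begin{lemma}\label{lem:strat}
\textup{(i)} For all $\rho\in\Pc(\X)$,
\[
Sv_n(\rho)=\min_{w\in\W_n}\rho(w),\qquad v_n(\rho)=\min_{w\in\W_n^\circ}\rho(w).
\]
The same holds for $\bar v_n$ on $\Pc(\Omega_n)$, with costs computed for the Markov chain with kernels $\bar P_k$.

\noindent\textup{(ii)} Under \textup{(H1$'$)} and \textup{(H3)}, one has $[w]\le K_n$ for all $w\in\W_n$.
\end{lemma}

\begin{proof}
(i) This is the usual verification argument, and it applies to any kernels. Let $X_n$ have law $\rho$, and let $\Theta_k$ be the law of $X_k$ given $\F_k$. Bayes' formula gives $\Theta_n=\rho^{Y_n}$ and $\E[h(\Theta_{k+1})\mid\F_k]=R_kh(\Theta_k)$. By \eqref{eq:DP}, $U_k=\sum_{j=n}^{k-1}\Theta_j(c)+v_k(\Theta_k)$ is a submartingale. Hence every strategy satisfies
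\[
\rho(w)=\E\Big[\sum_{j=n}^{\tau-1}\Theta_j(c)+\Theta_\tau(C_A)\Big]\ge\E[U_\tau]\ge\E[U_n]=Sv_n(\rho).
\]
Both inequalities are equalities if one stops at the first $k$ such that $v_k(\Theta_k)=\Theta_k(C_a)$ for an allowed decision $a$, and takes that decision. If $Y_n$ is removed from the filtration, then $\Theta_n=\rho$ and the same argument gives the minimum $v_n(\rho)$.

(ii) Take the two copies above and condition on their common jump. By \eqref{eq:G}, their costs are then the same function $G\in[0,M_n]$ of the observations $(y_n,\dots,y_N)$. These have densities $q=\prod_kg_{y_k}(x_k)$ and $q'=\prod_kg_{y_k}(x'_k)$ respectively. Changing one factor at a time and using (H1$'$), we get
\[
\Big|\int G\,(q-q')\Big|=\Big|\int\Big(G-\frac{M_n}2\Big)(q-q')\Big|\le\frac{M_n}2\int|q-q'|\le\frac{M_n}2\sum_{k=n}^NL|x_k-x'_k|.
\]
By \eqref{eq:couple}, this is at most $K_n|x-x'|$. It remains to average over the jump.
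\end{proof}

\subsection{Comparison of a kernel with its quantization}

\begin{lemma}\label{lem:cond}
Let $(\xi_n)$ be a Markov chain with kernels $Q_n$. Let $\tilde\xi_n$ be a function of $\xi_n$ taking finitely many values in the same state space, and set $\tilde Q_nu(\tilde\xi_n)=\E[u(\tilde\xi_{n+1})\mid\tilde\xi_n]$. For every bounded $u$,
\[
(\tilde Q_nu-Q_nu)(\tilde\xi_n)=\E\big[u(\tilde\xi_{n+1})-u(\xi_{n+1})+Q_nu(\xi_n)-Q_nu(\tilde\xi_n)\mid\tilde\xi_n\big].
\]
\end{lemma}

\begin{proof}
Since $\tilde\xi_n$ is a function of $\xi_n$, the two middle terms cancel by the tower property.
\end{proof}

\subsection{Proof of the main theorems}

\begin{proof}[Proof of Theorem~\ref{th1}]
For $w\in\W_n$ one has $(\theta-\theta')(w)=(\theta-\theta')(w-M_n/2)$ and $\|w-M_n/2\|\le M_n/2$. So Lemma~\ref{lem:strat} gives $[v_n]\le\max(M_n/2,K_n)$. Likewise $[v_N]\le\bar B/2$, because $0\le C_a\le\bar B$ and $[C_a]=0$. As $\bar v_N$ is the restriction of $v_N$, this settles $n=N$.

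Let $n<N$. Lemma~\ref{lem:cond} for the chain $(X_n)$ and \eqref{eq:couple} give
\begin{equation}\label{eq:kernel}
|\bar P_nu-P_nu|\le[u]\,e_n\quad\text{on }\Omega_n
\end{equation}
for every bounded Lipschitz $u$. By Lemma~\ref{lem:strat}, $R_nv_{n+1}(\bar\theta)$ and $\bar R_nv_{n+1}(\bar\theta)$ are the minima of $\bar\theta(P_nw)$ and $\bar\theta(\bar P_nw)$ over the \emph{same} set $\W_{n+1}$, on which $[w]\le K_{n+1}$. By \eqref{eq:kernel}, they differ by at most $K_{n+1}\bar\theta(e_n)$. Thus \eqref{eq:DP} yields
\begin{equation}\label{eq:rec}
|v_n-\bar v_n|(\bar\theta)\le|R_nv_{n+1}-\bar R_n\bar v_{n+1}|(\bar\theta)\le K_{n+1}\bar\theta(e_n)+\bar R_n|v_{n+1}-\bar v_{n+1}|(\bar\theta),
\end{equation}
and \eqref{eq:step1} follows by the triangle inequality.

Since $\int_\Y g_y\,dy=1$, one has $\E[\bar\Theta_{n+1}]=\E[\bar\Theta_n]\bar P_n$. The laws of the $\bar X_n$ obey the same recursion from $\theta_0$, so $\E[\bar\Theta_n]$ is the law of $\bar X_n$. Hence $\E[\bar\Theta_n(e_n)]=\E[D_{n+1}+[\Phi]^2D_n]$. Put $\bar\theta=\bar\Theta_n$ in \eqref{eq:rec} and take expectations. The last term becomes $\E[|v_{n+1}-\bar v_{n+1}|(\bar\Theta_{n+1})]$, and summing over $n$ gives \eqref{eq:sum1}.
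\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
By Lemma~\ref{lem:strat}(i), $\bar v_n$ and $\bar R_n\bar v_{n+1}$ are minima of linear forms on $\Pc(\Omega_n)$, with coefficients in $[0,M_n]$ and $[0,M_{n+1}]$ respectively. Centering the coefficients gives $[\bar v_n]\le M_n/2$ and $[\bar R_n\bar v_{n+1}]\le M_{n+1}/2$. As $\hat v_N=\bar v_N$ on $\Gamma_N$, this settles $n=N$. For $n<N$, \eqref{eq:DP} gives, on $\Gamma_n$,
\[
|\hat v_n-\bar v_n|\le\hat R_n|\hat v_{n+1}-\bar v_{n+1}|+|\hat R_n\bar v_{n+1}-\bar R_n\bar v_{n+1}|.
\]
By Lemma~\ref{lem:cond} for the chain $(Z_n)$, the last term at $z$ is at most
\[
\E\big[[\bar v_{n+1}]\Delta_{n+1}+[\bar R_n\bar v_{n+1}]\Delta_n\mid\hat Z_n=z\big].
\]
The triangle inequality now gives \eqref{eq:step2}. To get \eqref{eq:sum2}, put $z=\hat Z_n$ and $\bar\theta=\hat\Theta_n$, take expectations and sum over $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
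For each $x$, the probability density $f(\cdot-F(x))$ is carried by $\Y$ and, by (H2), is at least $\underline f$ there. So $\Y$ has finite positive Lebesgue measure, and $\Y=F(x)+\{f>0\}$ up to a null set. Thus $\Y$ is invariant, up to a null set, under translation by $F(x)-F(x')$. A set with a non-zero period has measure $0$ or $\infty$, so $F$ is constant.

We may therefore take $L=0$. Then $K_n=0$, and \eqref{eq:step1} gives $v_n=\bar v_n$ by backward induction. Moreover $\rho^y=\rho$, so $\bar\Theta_n$ is deterministic. Replacing the first component of every point of $\Gamma_n$ by $\bar\Theta_n$ would strictly reduce the quadratic error unless $\Delta_n=0$ almost surely. By optimality $\Delta_n=0$, and \eqref{eq:step2} gives $\hat v_n=\bar v_n$. The left-hand sides of \eqref{eq:orig1} and \eqref{eq:orig2} are thus bounded by the first terms on the right.
\end{proof}

\section{Study of a counterexample}\label{sec:example}

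The proof of \cite[Lemma 4.6]{CS} bounds a quantity attached to one cell by a conditional error, and then replaces this error by its mean. We show that the resulting inequality \eqref{eq:orig1} can fail once the observations are informative. The noise is added modulo $1$, so that (H1--3) all hold.

Take $N=p=2$, $\delta=1$, $\K=[0,2]$, $x_0=0$, a constant intensity $\lambda>0$ and equally likely new modes. The costs are $\alpha=\gamma_{ma}=1$ and $\beta=1/4$. With $\Y=[0,1]$, set
\[
\Phi_0(x,t)=\Phi_1(x,t)=x,\quad\Phi_2(x,t)=\min(x+t,2),\quad g_y(x)=1+\tfrac34\cos\big(2\pi(y-(x-1)^+)\big).
\]
The constants in (H1--3) do not depend on $\lambda$. For $n=1,2$, the optimal mode-preserving grid with three points is $\{(0,0),(1,0),(2,s_n)\}$, where $s_n=\E[n-T\mid T\le n]$. As $\lambda\to0$, one has $s_n\to n/2$ and $\E[D_n]\le2\P(T\le2)\to0$.

Let $\rho_x=\frac12(\delta_{(1,0)}+\delta_{(2,x)})$, and consider \eqref{eq:orig1} with $n=1$ and $\theta=\bar\theta=\rho_{s_1}$. Its right-hand side tends to $0$, because $v_2=\bar v_2$ on $\Pc(\Omega_2)$ and $v_2$ does not depend on $\lambda$. For the left-hand side, note that $\bar\theta P_1=\rho_{s_1+1}$ and $\bar\theta\bar P_1=\rho_{s_2}$, and set
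\[
H(x)=Sv_2(\rho_x)=\int_0^1\min\Big\{\frac{g_y(0)+g_y(x)}8,\frac{g_y(0)}2,\frac{g_y(x)}2\Big\}dy\le\frac14.
\]
Stopping at time $1$ costs $1/2$, so $v_1(\bar\theta)=\frac14+H(s_1+1)$ and $\bar v_1(\bar\theta)=\frac14+H(s_2)$. The function $H$ is continuous, and $H(1)=1/4$ since $g_y(1)=g_y(0)$. For $x=3/2$, the first term of the minimum equals $1/4$, while the third is smaller near $y=0$. Hence
\[
\lim_{\lambda\to0}|v_1(\bar\theta)-\bar v_1(\bar\theta)|=\tfrac14-H(3/2)>0.
\]
So \eqref{eq:orig1} fails for small $\lambda$, and would fail with any other constant independent of $\lambda$. The reason is that $\bar\theta$ charges only rare cells, which contribute little to the mean error.

\section{Conclusion}\label{sec:ccl}

For Lipschitz flows and an observation law that is Lipschitz in total variation, the error analysis of the scheme of \cite{CS} reduces to one lemma on the cost of a fixed strategy and one conditioning identity. The coupling \eqref{eq:couple} relies on the jump being independent of the position, and would have to be modified for more general PDMPs. Like those of \cite{CS}, our bounds concern the value functions. We make no claim about the performance of the stopping strategy built from them.

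\appendix
\section{The original constants}

For completeness, we check that nothing is lost by using our constants rather than those of \cite{CS}. The argument uses McShane's formula for a Lipschitz function \cite{McS}, and gives an estimate close to \cite[Theorem 3.2]{DKY}.

\begin{propo}
Assume \textup{(H1--3)}, for a model that need not be additive. Then \eqref{eq:step1} and \eqref{eq:sum1} hold with $L_f\|v_{n+1}\|+\kappa[v_{n+1}]$ in place of $K_{n+1}$. Likewise, \eqref{eq:step2} and \eqref{eq:sum2} hold with $\|\bar v_{n+1}\|+\tilde\kappa[\bar v_{n+1}]$ in place of $M_{n+1}/2$.
\end{propo}

\begin{proof}
Let $h=v_{n+1}$ or $h=\bar v_{n+1}$. Let $\psi$ range over the domain of $h$, and $\varphi$ over the test functions defining $d$ or the $\ell^1$ norm, respectively. Set $w_{\psi,\varphi}=h(\psi)+[h](\varphi-\psi(\varphi))$, which is bounded by $b=\|h\|+2[h]$. The Lipschitz property gives $h(\theta)=\inf_\psi\sup_\varphi\theta(w_{\psi,\varphi})$, the infimum being attained at $\psi=\theta$. Hence
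\[
Sh(\rho)=\int_\Y\inf_\psi\sup_\varphi\rho(g_yw_{\psi,\varphi})\,dy.
\]
In the first case, $[g_yw_{\psi,\varphi}]\le b\,\ell(y)+[h]\|g_y\|$. Applying \eqref{eq:kernel} under the integral gives
\[
|R_nh-\bar R_nh|(\bar\theta)\le\big(L_f\|h\|+(B_f+2L_f)[h]\big)\,\bar\theta(e_n).
\]
In the second case, the integrands for $\rho$ and $\rho'$ differ by at most $b\sum_\omega g_y(\omega)|\rho(\omega)-\rho'(\omega)|$. So $[Sh]\le b$, and $[\bar R_nh]\le b$ because $\bar P_n$ does not increase $\ell^1$ distances. Since $r\ge1$ and $B_f\ge1$, one has $\kappa\ge B_f+2L_f$ and $\tilde\kappa\ge2$. It remains to use these two estimates in the proofs of Theorems~\ref{th1} and~\ref{th2}.
\end{proof}

\end{document}
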